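# The exact robustness margin of feedback-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback-based optimization steers a physical system using measurements and a fixed approximation of the system's Jacobian. The available guarantees against errors in this approximation are sufficient conditions. We determine the exact margin: the supremum of the Jacobian error norms under which the online approximate gradient algorithm converges globally for every nonlinear system and every linear cost term. It equals the reciprocal of the sensitivity of the *feedforward* optimizer to forecast errors. A similar identity holds for dual ascent with hard output constraints. For separable costs and box constraints, the margin stays above a positive constant however stiff the penalty, whereas the margin certified by monotonicity tends to zero. Unless P = NP, no polynomial-time test approximates the margin within any polynomial factor. We illustrate the results on two academic examples and on a distribution feeder.

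## I. Introduction

Power grids and other large systems are increasingly operated by running an optimization algorithm in closed loop with the system [2], [3]. Measurements take the place of most of the model. What remains is a matrix $\Pi$ that approximates the input-output Jacobian. In experiments such controllers tolerate large errors in $\Pi$, and the analysis of this robustness is named as an open question in [4].

Colombino, Simpson-Porco and Bernstein [1] showed that the online approximate gradient (OAG) algorithm converges when its update direction is strongly monotone. They gave linear matrix inequalities (LMIs) that certify this property, in particular for all systems whose Jacobian is within distance $\gamma$ of $\Pi$. Sufficient conditions for related schemes appear in [5]–[7]. Optimization with decision-dependent data has a similar feedback structure [8]–[10]. The threshold known there is sharp for the worst problem data, but need not be sharp for a given problem.

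In this work we ask at which value of $\gamma$ the algorithm actually fails on a given problem. To our knowledge, this value has not been determined before. We

- prove that it is $1/\ell$, where $\ell$ is the Lipschitz constant of the feedforward optimizer with respect to the forecast. Below $1/\ell$, OAG converges geometrically for every nonlinear system. Above it, an affine system already produces two equilibria;
- prove the corresponding statement for dual ascent with hard output constraints;
- compute the margin for the soft-constrained problem of [1], show that it exceeds the monotonicity margin by an unbounded factor, and show that it is NP-hard to approximate;
- show that on a line feeder the margin for line-flow limits is bounded below independently of the feeder length, while for stiff voltage limits it decays exponentially with the length.

Thus OAG has a property that Aizerman and Kalman conjectured for general feedback loops, where it is false [18]: nonlinear uncertainty is no more harmful than linear uncertainty.

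The analysis uses the optimality gap as a Lyapunov function, as is done for population games in [11], [12]. Our main estimate is related to [9, Lemma 2.2], which bounds differences of the objective. We bound differences of its conjugate instead, and this produces the exact constant. Section V draws on the theory of weighted least squares [13], [14] and follows the approach of [15], [16] to hardness.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. $M_{SA}$ is the submatrix of $M$ with rows $S$ and columns $A$. The canonical vectors are $\mathrm e_j$, and $\mathbf 1$ is the vector of ones. $N_{\mathcal U}(u)$ is the normal cone of $\mathcal U$ at $u$. For a convex function $g$, we write $g^*$, $\partial g$ and $\mathrm{prox}_g$ for its conjugate, subdifferential and proximal map.

## II. Preliminaries

We use two known results.

**Proposition 1 (Strong convexity and conjugation [17, Props. 11.3, 12.60]).** If $\psi$ is closed, proper and $\mu$-strongly convex, then $\psi^*$ is differentiable and $\nabla\psi^*$ is $1/\mu$-Lipschitz. Moreover, $\nabla\psi^*(c)$ is the unique minimizer of $\psi(u)-c^\top u$.

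**Proposition 2 (Weighted least squares [13]).** Let $M$ have full column rank and let $W$ be diagonal and positive definite. The minimizer of $(Mx-b)^\top W(Mx-b)$ is a convex combination of the solutions of the nonsingular square subsystems of $Mx=b$.

The following quantity will govern the box-constrained case.

**Definition 1.** For $\Pi\ne0$, let $\Sigma(\Pi)$ be the finite set of nonzero singular values of all submatrices of $\Pi$, and let $\sigma(\Pi):=\min\Sigma(\Pi)>0$.

The minimum is attained by a nonsingular square submatrix. Indeed, a matrix of rank $r$ contains a nonsingular $r\times r$ submatrix, and deleting rows or columns cannot increase the $r$th singular value.

Finally, if $\|a-b\|\le\theta\|b\|$ with $\theta<1$, then
$$a^\top b\ge\sqrt{1-\theta^2}\,\|a\|\|b\|,\qquad (1-\theta)\|b\|\le\|a\|\le2\|b\|. \tag{1}$$
The first inequality follows from $2a^\top b\ge\|a\|^2+(1-\theta^2)\|b\|^2$.

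## III. Feedforward sensitivity vs feedback robustness

A physical system maps an input $u\in\mathcal U\subseteq\mathbb R^n$ to an output $y=\pi(u)\in\mathbb R^m$. The unknown disturbance is absorbed in $\pi$. The operator's problem is
$$\min_{u\in\mathcal U}\ f(u)-c^\top u+g(y)\quad\text{subject to}\quad y=\pi(u), \tag{2}$$
where $c\in\mathbb R^n$ encodes prices or an input reference.

**Assumption 1.** The set $\mathcal U$ is nonempty, closed and convex. The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $L_f$-Lipschitz gradient. The function $g:\mathbb R^m\to\mathbb R$ is convex with $L_g$-Lipschitz gradient.

Fix a nonzero model $\Pi\in\mathbb R^{m\times n}$. Let $\mathcal C_\gamma$ be the class of systems whose *offset*
$$\zeta(u):=\pi(u)-\Pi u$$
is $\gamma$-Lipschitz on $\mathcal U$. It contains every differentiable system whose Jacobian stays within distance $\gamma$ of $\Pi$, which is the uncertainty model of the case study in [1].

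### A. Feedforward optimization and its sensitivity

Given a forecast $z$ of the offset, feedforward optimization returns
$$K(z,c):=\arg\min_{u\in\mathcal U}\ h(u,z)-c^\top u,\qquad h(u,z):=f(u)+g(\Pi u+z). \tag{3}$$
We denote the optimal value by $\phi(z,c)$.

**Definition 2 (Feedforward sensitivity).** Let $\ell(c)$ be the least Lipschitz constant of $K(\cdot,c)$, and let $\ell:=\sup_c\ell(c)$.

The sensitivity is finite. Let $d$ and $\xi$ be the changes in the optimizer and in $\nabla g$ when $z$ changes by $b$. Optimality and cocoercivity of $\nabla g$ give
$$\mu\|d\|^2\le-\xi^\top\Pi d\le\xi^\top b-\|\xi\|^2/L_g\le L_g\|b\|^2/4 .$$

### B. Feedback optimization and its margin

The OAG algorithm measures $\pi(u_k)$ and updates
$$u_{k+1}=\mathrm{Proj}_{\mathcal U}\big(u_k-\tau F(u_k)\big),\qquad F(u):=\nabla f(u)-c+\Pi^\top\nabla g(\pi(u)). \tag{4}$$
For $\pi\in\mathcal C_\gamma$, the map $F$ is Lipschitz with constant $L:=L_f+L_g\|\Pi\|(\|\Pi\|+\gamma)$.

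The equilibria of (4) are the points with $-F(\bar u)\in N_{\mathcal U}(\bar u)$, called *online approximate solutions* in [1]. By the optimality condition for (3), they are the solutions of
$$\bar u=K(\zeta(\bar u),c). \tag{5}$$

**Definition 3 (Robustness margin).** The margin $\gamma^\star$ is the supremum of the $\gamma$ for which some $\tau>0$ has the following property: for each $\pi\in\mathcal C_\gamma$ and each $c$, all trajectories of (4) converge to one common point.

The tests in [1] involve only the Jacobian of $F$, so they too certify convergence for all $c$ at once.

## IV. Robust convergence without monotonicity

If $\gamma\ell<1$, the right side of (5) is a contraction, and the equilibrium is unique. This does not settle convergence, because OAG never evaluates $K$. Its step can be almost orthogonal to $K(\zeta(u),c)-u$, and Section VI-A shows that contractivity at the given $c$ is not enough. The idea is to view each iterate as an exact feedforward optimizer for a *different* linear cost term.

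### A. An inequality for the optimality gap

Fix $c$, and for $u\in\mathcal U$ define
$$V(u,z):=h(u,z)-c^\top u-\phi(z,c)\ \ge\ \tfrac\mu2\|u-K(z,c)\|^2 .$$

**Proposition 3 (Gap inequality).** Let $u'=K(z',c+p)$. Then $V(u',z')\le\|p\|^2/(2\mu)$. Moreover, for all $u\in\mathcal U$ and $z\in\mathbb R^m$,
$$V(u',z')-V(u,z)\le p^\top(u'-u)+\ell\,\|p\|\,\|z'-z\|. \tag{6}$$

*Proof.* The function $-\phi(z,\cdot)$ is the conjugate of $h(\cdot,z)$ restricted to $\mathcal U$. By Proposition 1,
$$\phi(z,c+p)-\phi(z,c)=-\int_0^1p^\top K(z,c+tp)\,dt .$$
We have $h(u,z)-(c+p)^\top u\ge\phi(z,c+p)$, with equality at $(u',z')$. Therefore
$$V(u,z)\ge\int_0^1p^\top\big(u-K(z,c+tp)\big)dt,\qquad V(u',z')=\int_0^1p^\top\big(u'-K(z',c+tp)\big)dt .$$
Subtracting and using the definition of $\ell$ gives (6). By Proposition 1, the last integrand is at most $(1-t)\|p\|^2/\mu$, which gives the first claim. ∎

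### B. The margin of the OAG algorithm

**Proposition 4 (Exact margin).** Under Assumption 1,
$$\gamma^\star=1/\ell ,$$
where $1/0=\infty$. More precisely:

(i) Suppose that $\tau>0$ and $(\gamma\ell)^2+(\tau L)^2<1$, and put $\delta:=\sqrt{1-\tau^2L^2}-\gamma\ell>0$. For each $\pi\in\mathcal C_\gamma$ and each $c$, there is a unique online approximate solution $\bar u$. For every $u_1\in\mathcal U$,
$$\|u_k-\bar u\|^2\le\frac{2V(u_1,\zeta(u_1))}{\mu(1-\gamma\ell)^2}\,(1+\delta\mu\tau)^{1-k}.$$

(ii) If $\gamma\ell>1$, then for some $c$ there is an affine $\pi\in\mathcal C_\gamma$ with two distinct online approximate solutions.

*Proof.* (i) The map $u\mapsto K(\zeta(u),c)$ is a $\gamma\ell$-contraction of $\mathcal U$. It has a unique fixed point $\bar u$, and
$$(1-\gamma\ell)\|u-\bar u\|\le\|u-K(\zeta(u),c)\|\le\sqrt{2V(u,\zeta(u))/\mu}. \tag{7}$$

Let $V_k:=V(u_k,\zeta(u_k))$ and $d:=u_{k+1}-u_k$, and set
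$$p:=-d/\tau+F(u_{k+1})-F(u_k).$$
The projection in (4) gives
$$p-F(u_{k+1})=-d/\tau-F(u_k)\in N_{\mathcal U}(u_{k+1}).$$
This is the optimality condition for $u_{k+1}=K(\zeta(u_{k+1}),c+p)$.

Since $\|\tau p+d\|\le\tau L\|d\|$, inequality (1) yields $p^\top d\le-\sqrt{1-\tau^2L^2}\,\|p\|\|d\|$ and $\tau\|p\|\le2\|d\|$. Proposition 3 now gives
$$V_{k+1}-V_k\le p^\top d+\gamma\ell\|p\|\|d\|\le-\delta\|p\|\|d\|\le-\tfrac{\delta\tau}2\|p\|^2\le-\delta\mu\tau V_{k+1}.$$
Iterating and applying (7) proves the claim.

(ii) There exist $c,z,z'$ such that $u=K(z,c)$ and $u'=K(z',c)$ satisfy $\|z'-z\|<\gamma\|u'-u\|$. The affine offset
$$\zeta(v):=z+(z'-z)\frac{(u'-u)^\top(v-u)}{\|u'-u\|^2}$$
is $\gamma$-Lipschitz, and both $u$ and $u'$ solve (5). They are equilibria of (4) for every $\tau$. ∎

For fixed $\gamma\ell<1$ and a step size of order $1/L$, the number of iterations needed to halve the bound is linear in $L/\mu$. The bound in [1] is quadratic in the corresponding condition number.

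**Remark 1 (Other uncertainty descriptions).** The proofs use the offsets only through their distances. Proposition 4 therefore holds for any norm on the outputs, provided $\gamma$ and $\ell$ are both measured in it. The maximum norm, for example, describes a separate error bound on each row of $\Pi$. Part (i) holds even when $z$ ranges over a metric space, for any $h$ that is differentiable and $\mu$-strongly convex in $u$, provided $F(u)=\nabla_uh(u,\zeta(u))-c$ is $L$-Lipschitz. If $\nabla_uh$ is $\beta$-Lipschitz in $z$, then $\ell\le\beta/\mu$, and we recover the threshold $\gamma\beta<\mu$ of [8], [9].

**Remark 2 (Time-varying systems).** In the setting of (i), let step $k$ use a system $\pi_k\in\mathcal C_\gamma$ with offset $\zeta_k$ and solution $\bar u_k$. Suppose that $\|\pi_k(u)-\pi_{k-1}(u)\|\le\varepsilon$ on $\mathcal U$. For $W_{k+1}:=V(u_{k+1},\zeta_k(u_{k+1}))$, the same proof gives
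$$W_{k+1}-W_k\le-\tfrac{\delta\tau}2\|p\|^2+\ell\varepsilon\|p\|\le-\tfrac{\delta\mu\tau}2W_{k+1}+\tfrac{\ell^2\varepsilon^2}{\delta\tau}.$$
By (7), $\limsup_k\|u_{k+1}-\bar u_k\|\le2\ell\varepsilon/\big((1-\gamma\ell)\delta\mu\tau\big)$.

### C. The margin of dual ascent

In this subsection $g$ is any closed proper convex function, such as the indicator of a hard output constraint. Define
$$u(\lambda):=\arg\min_{u\in\mathcal U}\ f(u)-c^\top u+\lambda^\top\Pi u .$$
Online dual ascent is the iteration
$$u_k=u(\lambda_k),\qquad\lambda_{k+1}=\mathrm{prox}_{\tau g^*}\big(\lambda_k+\tau\pi(u_k)\big). \tag{8}$$
For constraints $y\le\overline y$, the update is $\lambda_{k+1}=\max\{0,\lambda_k+\tau(\pi(u_k)-\overline y)\}$, which is the controller tested in [4].

Problem (3) may now be infeasible. We therefore take $\ell(c)$ to be the Lipschitz constant of $K(\cdot,c)$ over the forecasts $z$ that admit a multiplier, meaning a vector $\lambda$ with
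$$\lambda\in\partial g(\Pi u(\lambda)+z). \tag{9}$$
Condition (9) implies $K(z,c)=u(\lambda)$.

**Proposition 5 (Exact margin with hard constraints).** Fix $c$, and let $L_d:=\|\Pi\|(\|\Pi\|+\gamma)/\mu$.

(i) Suppose that $\tau>0$ and $(\gamma\ell(c))^2+(\tau L_d)^2<1$, with $\ell(c)$ finite. If $\pi\in\mathcal C_\gamma$ and (8) has an equilibrium $(\bar u,\bar\lambda)$, then $u_k\to\bar u$ for every $\lambda_1$.

(ii) If $\gamma\ell(c)>1$, some affine $\pi\in\mathcal C_\gamma$ has two equilibria with distinct inputs.

*Proof.* (i) Let $\bar z:=\zeta(\bar u)$ and $\theta:=\gamma\ell(c)$. Consider the convex function
$$\Psi(\lambda):=g^*(\lambda)-\lambda^\top\bar z-\min_{u\in\mathcal U}\big(f(u)-c^\top u+\lambda^\top\Pi u\big).$$
By Proposition 1, $\partial\Psi(\lambda)=\partial g^*(\lambda)-\bar z-\Pi u(\lambda)$. Thus $x\in\partial\Psi(\lambda)$ means that (9) holds with $z=\bar z+x$. In particular $0\in\partial\Psi(\bar\lambda)$. Hence $\Psi$ is bounded below and $\bar u=K(\bar z,c)$.

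Put $d:=\lambda_{k+1}-\lambda_k$ and
$$p:=-d/\tau+\pi(u_k)-\pi(u_{k+1}),\qquad x:=p+\zeta(u_{k+1})-\bar z .$$
The proximal step gives $\pi(u_k)-d/\tau\in\partial g^*(\lambda_{k+1})$, that is, $x\in\partial\Psi(\lambda_{k+1})$. So $u_{k+1}=K(\bar z+x,c)$, and
$$\|u_{k+1}-\bar u\|\le\ell(c)\|x\|,\qquad\|p-x\|\le\theta\|x\|.$$
The map $\lambda\mapsto\pi(u(\lambda))$ is $L_d$-Lipschitz, so $\|\tau p+d\|\le\tau L_d\|d\|$.

Two applications of (1) give $2\|d\|\ge\tau(1-\theta)\|x\|$. For $x\ne0$, they also show that the angle between $x$ and $-d$ is at most $\omega:=\arcsin\theta+\arcsin(\tau L_d)$. The hypothesis says that $\omega<\pi/2$. For $k\ge2$, where $\Psi(\lambda_k)$ is finite, we obtain
$$\Psi(\lambda_{k+1})-\Psi(\lambda_k)\le x^\top d\le-\tfrac12\tau(1-\theta)\cos\omega\,\|x\|^2 .$$
The values $\|x\|^2$ are therefore summable over $k$, and $u_k\to\bar u$.

(ii) Apply the construction in Proposition 4(ii) to two forecasts that admit multipliers. By (9), both multipliers are fixed points of (8). ∎

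Dual ascent thus depends only on the sensitivity at the given $c$.

## V. Application to box-constrained problems

### A. A margin that does not depend on the penalty

**Proposition 6 (Separable costs).** If $\mathcal U$ is a box and $f$ and $g$ are sums of functions of single coordinates, then $\ell\le1/\sigma(\Pi)$. This holds also in the setting of Section IV-C.

*Proof.* Fix $c$. Let $z,z'$ have multipliers $\lambda,\lambda'$, and put $\xi:=\lambda'-\lambda$ and $d:=u(\lambda')-u(\lambda)$. The optimality conditions hold coordinatewise, so monotonicity in each coordinate gives
$$-d_i(\Pi^\top\xi)_i\ge\mu d_i^2,\qquad\xi_j(\Pi d+z'-z)_j\ge0 .$$
Assume $d\neq0$, and let $A$ and $S$ be the supports of $d$ and $\xi$. For $\varepsilon>0$ set $b:=z'-z+\varepsilon\xi$. The numbers
$$D_i:=-\frac{(\Pi^\top\xi)_i}{d_i}\quad(i\in A),\qquad Q_j:=\frac{\xi_j}{(\Pi d+b)_j}\quad(j\in S)$$
are positive. Viewed as diagonal matrices, they satisfy
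$$Dd_A+\Pi_{SA}^\top Q(\Pi_{SA}d_A+b_S)=0 .$$
So $d_A$ is a weighted least-squares solution of the equations $x=0$, $\Pi_{SA}x=-b_S$.

A nonsingular square subsystem sets some coordinates of $x$ to zero and determines the others through a nonsingular submatrix of $\Pi$. Its solution has norm at most $\|b\|/\sigma(\Pi)$. By Proposition 2, the same bound holds for $d$. Now let $\varepsilon\to0$. ∎

Every model $\Pi$ therefore tolerates all errors smaller than $\sigma(\Pi)$, whatever the separable costs, their weights and the limits.

Next we compute the margin for the problem in [1, Sec. V]:
$$f(u)=\tfrac12u^\top Hu,\qquad g(y)=\tfrac\eta2\,\mathrm{dist}(y,\mathcal Y)^2 . \tag{10}$$
Here $H\succ0$ and $\eta>0$. We take $\mathcal U$ and $\mathcal Y$ to be compact boxes with nonempty interior.

**Proposition 7 (Explicit margin).** For (10),
$$\frac1{\gamma^\star}=\max_{S,A}\|T_{SA}\|,\qquad T_{SA}:=\eta\big(H_{AA}+\eta\Pi_{SA}^\top\Pi_{SA}\big)^{-1}\Pi_{SA}^\top ,$$
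where $S$ and $A$ range over nonempty sets of outputs and inputs. In particular, for $H=I$,
$$\gamma^\star=\min_{s\in\Sigma(\Pi)}\Big(s+\frac1{\eta s}\Big), \tag{11}$$
which decreases to $\sigma(\Pi)$ as $\eta\to\infty$.

*Proof.* By Proposition 4, it suffices to compute $\ell$. Fix $c$. At $K(z,c)$, let $A$ be the inputs strictly inside their limits and $S$ the outputs strictly outside theirs. Stationarity in $u_A$ shows that $K(z,c)$ is the value at $z$ of one of finitely many affine maps. Each has linear part $0$ or $-T_{SA}$, padded with zeros.

Along a segment, two affine maps either coincide or agree in at most one point. The continuous map $K(\cdot,c)$ is thus piecewise affine along every segment, and $\ell\le\max\|T_{SA}\|$.

Conversely, fix $S$ and $A$. Choose $u$ with the inputs in $A$ strictly inside their limits and the others at their upper limits. Choose $z$ so that the outputs in $S$ are strictly above their limits and the others strictly inside. Choose $c$ so that $c-\nabla_uh(u,z)$ is zero on $A$ and positive elsewhere. Then $u=K(z,c)$, and these strict inequalities persist near $z$. Hence $K(\cdot,c)$ has linear part $-T_{SA}$ near $z$.

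For $H=I$, the nonzero singular values of $T_{SA}$ are $\eta s/(1+\eta s^2)$, where $s$ runs over those of $\Pi_{SA}$. This gives (11). ∎

### B. Comparison with monotonicity tests

The tests of [1] work with the set of Jacobians
$$\mathcal J_\gamma:=\big\{H+\eta\Pi^\top Q(\Pi+\Delta)\ :\ Q\text{ diagonal},\ 0\preceq Q\preceq I,\ \|\Delta\|\le\gamma\big\}.$$

**Remark 3.** We have $\gamma<\gamma^\star$ if and only if all principal minors of all $J\in\mathcal J_\gamma$ are positive. Indeed, $\det J_{AA}$ is affine in each $Q_{jj}$, so it suffices to let $Q$ be the indicator of a set $S$. The minor then has the sign of $\det(I+T_{SA}\Delta_{SA})$. This is positive for all admissible $\Delta$ exactly when $\gamma\|T_{SA}\|<1$.

Let $\gamma_{\rm mon}$ be the supremum of the $\gamma$ for which some $P\succ0$ satisfies $J^\top P+PJ\succeq0$ on $\mathcal J_\gamma$. We impose no structure on $P$. No test of robust monotonicity, with any multipliers, can certify more than $\gamma_{\rm mon}$.

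**Proposition 8 (Conservatism of monotonicity).** Let $H=I$. Then $\gamma_{\rm mon}\ge2/\sqrt\eta$. If $\operatorname{rank}\Pi\ge2$, then $\gamma_{\rm mon}=O(1/\sqrt\eta)$ as $\eta\to\infty$. Hence $\gamma^\star/\gamma_{\rm mon}$ grows like $\sqrt\eta$.

*Proof.* For a unit vector $x$ and $t:=\|Q\Pi x\|$, the inequality $Q\succeq Q^2$ gives
$$x^\top Jx\ge1+\eta t^2-\eta\gamma t\ge1-\eta\gamma^2/4 .$$
This proves the lower bound with $P=I$.

For the upper bound, let $R$ be the row space of $\Pi$. Let $\kappa>0$ be the minimum of $\max_j|(\Pi v)_j|$ over unit vectors $v\in R$. Suppose that $P$ is feasible for some $0<\gamma\le2\|\Pi\|$, and scale it so that its compression $\tilde P$ to $R$ has norm one. Testing against a top eigenvector of $\tilde P$ gives a row $a=\Pi^\top\mathrm e_j$ such that $b:=\tilde Pa$ has norm at least $\kappa$.

Since $\dim R\ge2$, there is a unit vector $x_0\in R$ with $a^\top x_0=0$ and $b^\top x_0\ge0$. Put $t:=\gamma/(2\|\Pi\|)$ and $x:=x_0+tb/\|b\|$. Then
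$$1\le\|x\|\le2,\qquad b^\top x\ge t\kappa,\qquad a^\top x\le\gamma/2 .$$
With $Q=\mathrm e_j\mathrm e_j^\top$ and $\Delta=-\gamma\,\mathrm e_jx^\top/\|x\|$,
$$0\le x^\top PJx=x^\top Px+\eta\,(b^\top x)(a^\top x-\gamma\|x\|)\le4-\frac{\eta\kappa\gamma^2}{4\|\Pi\|}.$$
Feasibility passes to smaller $\gamma$, so $\gamma_{\rm mon}^2\le16\|\Pi\|/(\kappa\eta)$ for large $\eta$. ∎

### C. Complexity of the margin

Every tractable test is highly conservative on some instances.

**Proposition 9 (Inapproximability).** Fix $0<\alpha<1$ and let $H=I$. Unless P = NP, no polynomial-time algorithm maps rational data $(\Pi,\eta)$ of bit size $N$ to a number in $[2^{-N^\alpha}\gamma^\star,\gamma^\star]$.

*Proof.* Let $a_1,\dots,a_m$ be distinct positive integers, $b$ a positive integer and $n\le m$. We show that such an algorithm decides whether $n$ of the $a_i$ sum to $b$. Trying every $n$ then solves Subset Sum.

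Set $x_i:=n^2a_i$ and $t:=n^2b+n(n+1)/2$. Let $C$ be the $m\times n$ Cauchy matrix $C_{ij}=1/(x_i+j)$, and for $0<\varepsilon\le1/2$ let
$$\Pi:=C-\mathbf 1\mathbf 1^\top/(t+\varepsilon).$$
Every square submatrix $C_{SA}$ is nonsingular and satisfies $\mathrm{diag}(x_i)\,C_{SA}+C_{SA}\,\mathrm{diag}(j)=\mathbf 1\mathbf 1^\top$. Multiplying by $C_{SA}^{-1}$ and taking traces gives
$$\mathbf 1^\top C_{SA}^{-1}\mathbf 1=r:=\sum_{i\in S}x_i+\sum_{j\in A}j,\qquad\text{so}\qquad\det\Pi_{SA}=\frac{t+\varepsilon-r}{t+\varepsilon}\det C_{SA}.$$
Reduction modulo $n^2$ shows that $r=t$ exactly when $|S|=|A|=n$ and $\sum_{i\in S}a_i=b$.

The entries of $\Pi$ have modulus at most one, and clearing denominators gives $|\det C_{SA}|\ge(n+\max_ix_i)^{-n^2}$. The least singular value of $\Pi_{SA}$ is therefore at least $\nu|t+\varepsilon-r|$, where
$$\nu:=n^{-n}(t+1)^{-1}(n+\max\nolimits_ix_i)^{-n^2}.$$

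Choose $\eta:=(\nu\varepsilon)^{-2}$. If no subset exists, then $\gamma^\star\ge\sigma(\Pi)\ge\nu/2$. If one exists, the corresponding submatrix becomes singular at $\varepsilon=0$. Its least singular value then lies in $[\nu\varepsilon,n\varepsilon]$, and (11) gives $\gamma^\star\le2n\varepsilon$.

With $\varepsilon=2^{-q}$, the two cases differ by a factor of at least $2^q\nu/(4n)$. Both $\log(4n/\nu)$ and $N/q$ are polynomially bounded in the size of the Subset Sum instance. A polynomially large $q$ thus makes the factor exceed $2^{N^\alpha}$. ∎

## VI. Examples and applications

### A. Two academic examples

*The supremum over $c$ cannot be dropped.* Let $\mathcal U=\mathbb R^2$, $\Pi=I$, $c=0$ and
$$f(x)=g(x)=\tfrac12\|x\|^2+5\max\{0,\|x\|-1\}^2 .$$
By symmetry $K(z,0)=-z/2$, so $\ell(0)=1/2$. Take $\pi(u)=Mu$ with
$$M=\frac1{10}\begin{bmatrix}-5&-12\\12&-5\end{bmatrix}.$$
Since $\|M-I\|=\sqrt{3.69}<2$, the right side of (5) is a contraction and the origin is the only equilibrium. Dual ascent converges to it for small steps, by Proposition 5.

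OAG does not. For $0.9\le\|u\|\le1$ we have $\|Mu\|\ge1.17$, so $\nabla g(Mu)=aMu$ with $a>2$. Then $u^\top F(u)=(1-a/2)\|u\|^2<0$, and the update increases $\|u\|$. For $\|u\|>1$ and $\tau\le1/(10L)$, the next iterate has norm at least $0.9$. The set $\{\|u\|\ge0.9\}$ is therefore invariant for all small step sizes.

*Non-Euclidean norms do not recover the margin.* In (10), take $H=\Pi=I_n$ and $\eta=n$. By (11), $\gamma^\star=1+1/n$. The set $\mathcal J_\gamma$ contains the matrices
$$J_i=I+n\,\mathrm e_i\mathrm e_i^\top-\gamma\sqrt n\,\mathrm e_i\mathbf 1^\top,\qquad i=1,\dots,n .$$
Their mean has the eigenvalue $2-\gamma\sqrt n$, with eigenvector $\mathbf 1$. For $\gamma>2/\sqrt n$ and any $\tau>0$, no norm makes all the matrices $I-\tau J_i$ nonexpansive. Tests based on contraction in a common norm thus lose a factor of at least $\sqrt n/2$.

### B. Robustness of a distribution feeder

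Consider a line feeder with $n$ buses and a controllable injection at each bus. We use (10) with $H=I$ and the lossless linearized model [19].

*Line-flow limits.* The flow on line $i$ is the sum of the downstream injections, so $\Pi_{ij}=1$ for $j\ge i$ and $\Pi_{ij}=0$ otherwise. Every nonsingular square submatrix has the same triangular form. Its inverse is the identity minus a shift and has norm at most $2$. Hence $\gamma^\star\ge1/2$ for all $n$ and $\eta$.

In contrast, for $n\ge2$ and $\eta\ge1$, monotonicity with $P=I$ fails beyond $\gamma=2/\sqrt\eta$. To see this, take a unit vector $x$ with $x_n=\eta^{-1/2}$, together with $Q=\mathrm e_n\mathrm e_n^\top$ and $\Delta=-\gamma\,\mathrm e_nx^\top$. Then $x^\top Jx=2-\gamma\sqrt\eta$. At $\eta=10^4$, that test certifies at most $0.02$, while the margin is at least $0.5$.

*Voltage limits.* With unit reactances, $\Pi_{ij}=\min(i,j)$. Here the loss of robustness predicted by monotonicity does occur.

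**Proposition 10 (Voltage control).** For $\Pi_{ij}=\min(i,j)$ and $n\ge5$,
$$\frac{4^{-n/5}}{12\,n^{3/2}}\le\sigma(\Pi)\le16\cdot4^{-n/5}.$$
Moreover, $2/\sqrt\eta\le\gamma^\star\le6/\sqrt\eta$ for $1\le\eta\le16^{\lfloor n/5\rfloor}$.

*Proof.* Injections $q$ at buses $A=\{i_1<\dots<i_k\}$ produce the voltage profile $v(x)=\sum_rq_r\min(x,i_r)$. It vanishes at $0$, is affine between these buses, and is constant beyond $i_k$. The values $v_r:=v(i_r)$ determine $q$, since $q_r$ is the drop in slope at $i_r$. The system $\Pi_{SA}q=b$ prescribes $v$ on $S$.

For the upper bounds, take $A=\{5,10,\dots,5k\}$ and $S=\{1,6,\dots,5k-4\}$. The system reads $v_r=5b_r-4v_{r-1}$ with $v_0=0$. For $b=\mathrm e_1$ it gives $|q_k|\ge4^{k-1}$. For every $b$,
$$\|q\|\le\tfrac45\|(v_1,\dots,v_k)\|\le\tfrac43\,4^k\|b\| .$$
The least singular value $s_k$ of this submatrix thus lies in $[\tfrac34\,4^{-k},\,4^{1-k}]$. Taking $k=\lfloor n/5\rfloor$ gives the upper bound on $\sigma(\Pi)$. Taking $k$ with $4^{k-1}\le\sqrt\eta\le4^k$ gives $s_k\sqrt\eta\in[3/16,4]$, so (11) yields $\gamma^\star\le6/\sqrt\eta$. The bound $\gamma^\star\ge2/\sqrt\eta$ is immediate from (11).

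For the lower bound on $\sigma(\Pi)$, let $\Pi_{SA}$ be square and nonsingular, and let $\|b\|\le1$. Link $v_{r-1}$ and $v_r$, for $r\geq 2$, when a bus of $S$ lies strictly between $i_{r-1}$ and $i_r$. The system splits along the resulting chains, and each chain has as many equations as unknowns.

Each chain therefore has one equation more than it has links. This extra equation either involves a single unknown or is a second equation on a link. In both cases some unknown of the chain has modulus at most $2n$.

A link of length $t=i_r-i_{r-1}$ carries an equation $av_{r-1}+(t-a)v_r=tb_j$ with an integer $1\le a\le t-1$. Across it, in either direction, a bound $B$ becomes at most
$$(t-1)B+t\le4^{t/5}(B+t),$$
because $t-1\le4^{t/5}$ for all positive integers $t$. The link lengths sum to at most $n$, so $|v_r|\le3n\,4^{n/5}$ for all $r$. Finally, $\|q\|\le4\sqrt n\max_r|v_r|\le12\,n^{3/2}4^{n/5}$. ∎

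For voltage control on a long feeder, monotonicity is thus within a factor of three of the exact margin until $\eta$ is exponentially large.

## VII. Conclusions

Under norm-bounded model mismatch, the robustness margin of the OAG algorithm is the reciprocal of the sensitivity of feedforward optimization. Global convergence is lost at the same threshold as uniqueness of the equilibrium. The same is true of dual ascent, whenever it has an equilibrium. With separable costs and box constraints, every model has a positive margin that does not depend on the penalty.

The results concern static systems whose uncertainty is a ball centered at the matrix used by the algorithm. They do not cover general polytopic or block-structured uncertainty, or systems with dynamics. For voltage control, Proposition 10 shows that guarantees substantially better than those of [1] must use more information about the model error than its norm.
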